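# FINITE TERMINATION OF RIEMANNIAN BROYDEN METHODS WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line search, the Euclidean Broyden methods minimize a strongly convex quadratic in at most $n$ steps. This paper asks for which cost functions the Riemannian Broyden family of Huang, Gallivan, and Absil does the same. The question is answered when the retraction and vector transport come from a metric connection, possibly with torsion, and the cost function is smooth, has compact sublevel sets, and has positive second derivative along geodesics. In dimension $n\ge2$, termination within $n$ steps from all initial points and Hessian approximations holds if and only if the Hessian is a scalar function times a parallel self-adjoint tensor. For the Levi-Civita connection this leaves quadratics on flat space and explicit radial functions on rotationally symmetric manifolds. For every other function in the class, no linear rate independent of the initial Hessian approximation exists if $n\ge3$, and almost no run terminates if the data are real analytic. The last two statements apply in particular to nonquadratic functions on $\mathbb R^n$.

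**Key words.** Riemannian optimization, Broyden methods, finite termination, exact line search, locking condition

**AMS subject classifications.** 65K05, 90C53, 53C24

## 1. Introduction.

Two facts about exact line search are basic to the Euclidean Broyden class. All of its members generate the same iterates (Dixon [4]). On a strongly convex quadratic in $n$ variables they reach the minimizer within $n$ steps, however poor the initial Hessian approximation $\mathcal B_0$ may be; see [2] and [13, section 6.3]. Termination has been extended to nonlinear scalings of quadratics [17] and to conic functions [3] by modifying the algorithm. For general strongly convex functions, Jin, Jiang, and Mokhtari [10] give explicit global rates, which depend on $\mathcal B_0$. Liu, Li, and Wen [12] construct a function with a nonterminating run of Q-order one.

On manifolds, quasi-Newton methods go back to Gabay [5]. Ring and Wirth [15] analyzed a BFGS method with general retractions. Huang, Gallivan, and Absil [9] defined the full Riemannian Broyden (RBroyden) family by means of a locking condition on the vector transport, and a BFGS variant for nonconvex problems followed in [8]. These analyses, like Smith's for conjugate gradients [16], are asymptotic. We know of no work that identifies the functions playing the role of quadratics for the RBroyden family, or that decides whether curvature permits any.

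We settle this when the retraction and transport are the exponential map and parallel transport of a metric connection. This covers the Levi-Civita pair and the pairs that [9, section 4.3] derives from a parallelization. The cost function is assumed to be smooth, with compact sublevel sets and positive second derivative along geodesics. Call its Hessian *recurrent* if it is a scalar function times a parallel self-adjoint tensor. In dimension $n\ge2$ we prove the following alternative.

* If the Hessian is recurrent, every run terminates within $n$ steps.
* If it is not and $n\ge3$, there is a noncritical point near which suitably initialized runs spend arbitrarily many iterations.
* If it is not and the data are real analytic, the pairs $(x_0,\mathcal B_0)$ that lead to termination, after any number of steps, form a null set.

The first case occurs on spheres and hyperbolic spaces. With the Levi-Civita connection it occurs only on flat or rotationally symmetric manifolds, while parallelizations give further examples. To our knowledge the other two statements are new even in $\mathbb R^n$. They show that termination characterizes quadratics among analytic strongly convex functions, and that for $n\ge3$ the dependence on $\mathcal B_0$ in bounds such as those of [10] cannot be removed for any smooth nonquadratic function.

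The proofs of the last two statements let $\mathcal B_0^{-1}$ degenerate to rank two. It is classical that a singular inverse approximation confines the Euclidean iterates to a subspace [6], and that in two variables the iteration reduces to a recursion on directions; see, e.g., [14]. On a manifold the plane of the iteration moves by parallel transport and need not be tangent to a surface. We therefore study the recursion as a map on the bundle of orthonormal pairs.

Section 2 states the method and gives a sufficient condition for termination. The characterization is proved in section 3. Section 4 describes the resulting geometries, and section 5 concludes.

## 2. RBroyden family with exact line search.

Let $\mathcal M$ be a Riemannian manifold of dimension $n$ with metric $\langle\cdot,\cdot\rangle$, and write $a^\flat=\langle a,\cdot\rangle$. In this section $R$ is any retraction, and $\mathcal T_{\mathrm S}$ is any isometric vector transport satisfying the locking condition [9, eq. (2.8)]

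$$\mathcal T_{\mathrm S_\xi}\xi=\beta(\xi)\,\tfrac{d}{dt}R(t\xi)\big|_{t=1},\qquad \beta(\xi)>0. \tag{2.1}$$

A *run* starts from $x_0\in\mathcal M$ and a self-adjoint positive definite operator $\mathcal B_0$ on $\mathrm T_{x_0}\mathcal M$. While $g_k=\operatorname{grad}f(x_k)\ne0$, it sets $\eta_k=-\mathcal B_k^{-1}g_k$ and $x_{k+1}=R(\alpha_k\eta_k)$. In place of the Wolfe search of [9], $\alpha_k$ is the smallest positive zero of $\frac d{dt}f(R(t\eta_k))$, which is assumed to exist. With $\mathcal T_k=\mathcal T_{\mathrm S_{\alpha_k\eta_k}}$ and $\beta_k=\beta(\alpha_k\eta_k)$, put

$$s_k=\mathcal T_k\alpha_k\eta_k,\qquad y_k=\beta_k^{-1}g_{k+1}-\mathcal T_kg_k,\qquad \tilde{\mathcal B}_k=\mathcal T_k\mathcal B_k\mathcal T_k^{-1}.$$

The update is

$$\mathcal B_{k+1}=\tilde{\mathcal B}_k-\frac{\tilde{\mathcal B}_ks_k(\tilde{\mathcal B}_ks_k)^\flat}{\langle s_k,\tilde{\mathcal B}_ks_k\rangle}+\frac{y_ky_k^\flat}{\langle y_k,s_k\rangle}+\phi_k\langle s_k,\tilde{\mathcal B}_ks_k\rangle z_kz_k^\flat, \tag{2.2}$$

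where $z_k=y_k/\langle y_k,s_k\rangle-\tilde{\mathcal B}_ks_k/\langle s_k,\tilde{\mathcal B}_ks_k\rangle$ and $\phi_k$ is any number for which $\mathcal B_{k+1}$ is positive definite. By (2.1) and the choice of $\alpha_k$,

$$\langle g_{k+1},s_k\rangle=0,\qquad \langle y_k,s_k\rangle=-\langle\mathcal T_kg_k,s_k\rangle>0. \tag{2.3}$$

A run *terminates within $N$ steps* if $g_k=0$ for some $k\le N$.

Lemma 2.1 shows that the locking condition carries Dixon's theorem [4] over to manifolds.

LEMMA 2.1. *The iterates $x_k$ do not depend on the parameters $\phi_k$.*

*Proof.* We show by induction that two runs with the same initial data have the same $x_k$, and operators $\mathcal B_k,\mathcal B_k'$ that differ by a multiple of $g_kg_k^\flat$. If this holds at step $k$, then $\mathcal B_k'\eta_k$ is a multiple of $g_k$. The two descent directions thus lie on the same ray, and $x_{k+1},\mathcal T_k,s_k,y_k$ agree.

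Put $\tilde g=\mathcal T_kg_k$. In both runs $\tilde{\mathcal B}_ks_k$ is a nonzero multiple of $\tilde g$. Hence the sums of the first two terms of (2.2) differ by a multiple of $\tilde g\tilde g^\flat$. Both sums annihilate $s_k$, and $\langle\tilde g,s_k\rangle\ne0$, so they are equal. Finally, (2.3) gives $z_k=(y_k+\tilde g)/\langle y_k,s_k\rangle$, which is a multiple of $g_{k+1}$. ∎

From now on we take $\phi_k=0$. With $\rho_k=1/\langle y_k,s_k\rangle$, the inverses $\mathcal H_k=\mathcal B_k^{-1}$ then satisfy

$$\mathcal H_{k+1}=V_k^*\,\mathcal T_k\mathcal H_k\mathcal T_k^{-1}\,V_k+\rho_ks_ks_k^\flat,\qquad V_k=\mathrm{id}-\rho_ky_ks_k^\flat. \tag{2.4}$$

Lemma 2.2 is the classical conjugacy argument. It needs only the direction of $y_k$, a freedom of scale familiar from the Euclidean family of H. Y. Huang [7].

LEMMA 2.2. *Let $A_0$ be self-adjoint on $\mathrm T_{x_0}\mathcal M$, and put $A_{k+1}=\mathcal T_kA_k\mathcal T_k^{-1}$. Suppose a run performs $m$ steps and $y_k$ is a multiple of $A_{k+1}s_k$ for $0\le k<m$. Then $m$ is at most the number of distinct eigenvalues of $\mathcal H_0A_0$. In particular, $m\le n$.*

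*Proof.* Identify the tangent spaces through the $\mathcal T_k$, so that all $A_k$ equal one operator $A$. We claim that $\mathcal H_ky_j=s_j$ and $\langle g_k,s_j\rangle=0$ for $j<k\le m$. If this holds for some $k<m$, then for $j<k$,

$$\langle s_k,y_j\rangle=-\alpha_k\langle g_k,\mathcal H_ky_j\rangle=0 .$$

Since $y_j\ne0$ and $A$ is self-adjoint, also $\langle y_k,s_j\rangle=0$. Therefore $\langle g_{k+1},s_j\rangle=\beta_k\langle g_k+y_k,s_j\rangle=0$, and (2.4) gives $\mathcal H_{k+1}y_j=s_j$. The case $j=k$ follows from (2.3) and (2.4). This proves the claim and shows that the matrix $(\langle s_i,y_j\rangle)$ is diagonal with positive diagonal. Thus $s_0,\dots,s_{m-1}$ are linearly independent.

Let $K$ be the smallest $\mathcal H_0A$-invariant subspace containing $\mathcal H_0g_0$, and let $L=\mathcal B_0K$, so that $AK\subset L$. If $g_k\in L$ and $\mathcal H_kL\subset K$, then $s_k\in K$ and $y_k,g_{k+1}\in L$, and (2.4) gives $\mathcal H_{k+1}L\subset K$. Hence $m\le\dim K$. As $\mathcal H_0A$ is diagonalizable, $\dim K$ is at most its number of distinct eigenvalues. ∎

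*Example* 2.1. On the unit sphere let $\ell(x)=a^Tx$ with $\|a\|=1$, and let $\mathcal T_{\mathrm S}$ be parallel transport along the great circle of the step. Since $\operatorname{Hess}\ell=-\ell\,\mathrm{id}$, the vector

$$\Delta_k=\operatorname{grad}\ell(x_{k+1})-\mathcal T_k\operatorname{grad}\ell(x_k)$$

is a multiple of $s_k$. With the exponential retraction, every run on $f=-\ell$ therefore terminates within $n$ steps.

The factor $\beta_k$ changes the function for which this argument works. Take $R_x(\xi)=(x+\xi)/\|x+\xi\|$, $f=-\ell^3$, and $\ell(x_0)>0$. An exact step through an angle $\theta$ has $\ell(x_k)=\ell(x_{k+1})\cos\theta$ and $\beta_k=1/\cos^2\theta$. Hence $y_k=-3\ell(x_k)^2\Delta_k$, and the run again terminates within $n$ steps.

## 3. Termination analysis.

### 3.1. Basic assumptions and definitions.

The following two assumptions are in force throughout sections 3 and 4.

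ASSUMPTION 3.1. *$\mathcal M$ is connected, $n\ge2$, and $\nabla$ is a smooth connection compatible with the metric. The retraction is the exponential map of $\nabla$, and $\mathcal T_{\mathrm S}$ is its parallel transport along geodesics.*

Geodesics are always those of $\nabla$, and (2.1) holds with $\beta=1$. The *Hessian* is the operator $Gv=\nabla_v\operatorname{grad}f$. It need not be self-adjoint if $\nabla$ has torsion.

ASSUMPTION 3.2. *The function $f$ is smooth, $\langle Gv,v\rangle>0$ for all $v\ne0$, and $\{f\le f(x)\}$ is compact for every $x\in\mathcal M$.*

Along a geodesic, $(f\circ\gamma)''=\langle G\gamma',\gamma'\rangle$. Thus $f$ is strongly retraction-convex on each of these sublevel sets in the sense of [9, Definition 3.1]. The assumption holds around any nondegenerate local minimizer of a smooth function once $\mathcal M$ is replaced by a small component of an open sublevel set.

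All critical points of $f$ are nondegenerate minimizers. Their basins for the gradient flow are open and partition $\mathcal M$, so there is exactly one critical point, denoted $x^*$. The data are called *analytic* if $\mathcal M$, the metric, $\nabla$, and $f$ are real analytic.

DEFINITION 3.1. *The Hessian is recurrent on an open set if $G=\mu A$ there, where $\mu$ is a positive function and $A$ is a field of self-adjoint operators with $\nabla A=0$.*

DEFINITION 3.2. *A point $\bar x\ne x^*$ is a stagnation point if, for every $N$ and every neighborhood $\mathcal U$ of $\bar x$, some run performs at least $N$ steps and has $x_0,\dots,x_N\in\mathcal U$.*

We need a form of the step that remains meaningful when its length is zero. For a unit vector $v\in\mathrm T_x\mathcal M$, let $\gamma_v$ be its geodesic, let $P_t$ be parallel transport along $\gamma_v$ from time $0$ to time $t$, and put

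$$h_v(t)=P_t^{-1}\operatorname{grad}f(\gamma_v(t)).$$

Then $h_v'(t)=P_t^{-1}G\gamma_v'(t)$ and $h_v''(0)=(\nabla_vG)v$. The function $\langle h_v(t),v\rangle=(f\circ\gamma_v)'(t)$ has positive derivative. It has a unique zero $\tau(v)$, because a geodesic remains in a compact sublevel set as long as $f$ decreases along it. By the implicit function theorem, $\tau$ is smooth. Define

$$Y(v)=\int_0^1h_v'(t\,\tau(v))\,dt,\quad\text{so that}\quad h_v(\tau)-h_v(0)=\tau\,Y(v),\quad\langle Y(v),v\rangle>0. \tag{3.1}$$

A step along $\pm v$ has $s=\tau P_\tau v$ and $y=\tau P_\tau Y(v)$. The factor $\tau$ cancels in (2.4), which becomes

$$x_+=\gamma_v(\tau),\qquad \mathcal H_+=P_\tau\Big(V^*\mathcal HV+\frac{vv^\flat}{\langle Y,v\rangle}\Big)P_\tau^{-1},\qquad V=\mathrm{id}-\frac{Yv^\flat}{\langle Y,v\rangle}. \tag{3.2}$$

This is a smooth function of the unit vector $v$ and the self-adjoint operator $\mathcal H$. It is even in $v$, and it is analytic if the data are.

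### 3.2. Preliminary lemmas.

Lemma 3.1 expresses recurrence through the vanishing of

$$\omega(v,w)=\langle Gv,w\rangle-\langle Gw,v\rangle,$$

$$\kappa(v,w)=\langle Gv,v\rangle\langle(\nabla_vG)v,w\rangle-\langle Gv,w\rangle\langle(\nabla_vG)v,v\rangle .$$

We write $\mathcal O$ for the open set of points at which the polynomial $\kappa$ is not identically zero.

LEMMA 3.1. *The Hessian is recurrent on an open set if and only if $\omega$ and $\kappa$ vanish there.*

*Proof.* Necessity is immediate. Conversely, $\kappa=0$ means that the quadratic map $Q(v)=G^{-1}(\nabla_vG)v$ has the form $c(v)v$. In a basis, $v_1Q_2(v)=v_2Q_1(v)$, so $v_1$ divides $Q_1$ and $c$ is linear. The trilinear form

$$\langle(\nabla_uG)v-c(u)Gv,\,w\rangle$$

is skew in $(u,v)$. Since $G$ is self-adjoint on the open set, the form is also symmetric in $(v,w)$. A form with both properties is zero, so $\nabla_uG=c(u)G$. Taking traces shows that $G/\operatorname{trace}G$ is parallel. ∎

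We now describe the iteration for an inverse approximation of rank two. Let $\mathcal S$ be the manifold of orthonormal pairs $\sigma=(v,w)$ of tangent vectors, with projection $\pi:\mathcal S\to\mathcal M$. Put

$$\delta(\sigma)=\langle\operatorname{grad}f,v\rangle,\qquad \theta(\sigma)=\arctan\frac{\langle Y(v),w\rangle}{\langle Y(v),v\rangle}.$$

Let $F_t\sigma=(P_tv,P_tw)$ be the transport of the pair along $\gamma_v$, and let

$$\operatorname{Rot}_a\sigma=(v\cos a+w\sin a,\;-v\sin a+w\cos a).$$

Define the smooth map $\Psi:\mathcal S\to\mathcal S$ by

$$\Psi(\sigma)=\operatorname{Rot}_{\pi/2+\theta(\sigma)}F_{\tau(v)}\sigma .$$

Thus $\Psi$ carries the plane of $\sigma$ to the line minimizer and turns the first vector until it is orthogonal to $P_\tau Y(v)$. If the plane of $\sigma$ is orthogonal to $\operatorname{grad}f$, then every $\Psi^k\sigma$ has the same base point and plane as $\sigma$.

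Lemma 3.2 relates orbits of $\Psi$ to runs.

LEMMA 3.2. *Let $\sigma_k=\Psi^k\sigma_0$ satisfy $\delta(\sigma_k)\ne0$ for $0\le k<N$. Then there are runs of at least $N$ steps whose iterates $x_0,\dots,x_N$ are arbitrarily close to $\pi(\sigma_0),\dots,\pi(\sigma_N)$.*

*Proof.* Write $\sigma_k=(v_k,w_k)$. Let $U_k$ be its plane and $g_k$ the gradient at its base point. Choose a nonzero $z\in U_0$ orthogonal to $g_0$, and put $\mathcal H_0=v_0v_0^\flat+zz^\flat$. Define $\mathcal H_{k+1}$ from $(v_k,\mathcal H_k)$ by (3.2).

We claim that, for $k<N$, the operator $\mathcal H_k$ is positive semidefinite with range $U_k$, and $\mathcal H_kg_k$ is a nonzero multiple of $v_k$. This holds for $k=0$. If $\mathcal H\succeq0$ has $v$ in its range, then

$$\langle Vp,\mathcal HVp\rangle+\langle v,p\rangle^2/\langle Y,v\rangle$$

is nonnegative and vanishes exactly when $\mathcal Hp=0$. Hence $\mathcal H_{k+1}\succeq0$ has range $P_\tau U_k=U_{k+1}$. Moreover, $\mathcal H_{k+1}P_\tau Y(v_k)=P_\tau v_k$ is orthogonal to $g_{k+1}$. So $\mathcal H_{k+1}g_{k+1}$ lies in $U_{k+1}$ and is orthogonal to $P_\tau Y(v_k)$, which makes it a multiple of $v_{k+1}$. It is nonzero when $\delta(\sigma_{k+1})\ne0$. This proves the claim.

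Now start a run at $\pi(\sigma_0)$ with inverse approximation $\mathcal H_0+\varepsilon\,\mathrm{id}$. By the claim and the continuity of (3.2), it performs $N$ steps for small $\varepsilon>0$, and its iterates tend to the points $\pi(\sigma_k)$ as $\varepsilon\to0$. ∎

Lemma 3.3 produces long orbits where $\kappa\ne0$.

LEMMA 3.3. *Let $\mathcal V\subset\mathcal S$ be open and nonempty.*

(i) *If $\pi(\mathcal V)$ meets $\mathcal O$, then $\Psi(\mathcal V)$ has nonempty interior.*

(ii) *If $\pi(\Psi^k\mathcal V)\subset\overline{\mathcal O}$ for $0\le k<N$, then some $\sigma\in\mathcal V$ has $\delta(\Psi^k\sigma)\ne0$ for $0\le k\le N$.*

*Proof.* The map $\sigma\mapsto(\langle\operatorname{grad}f,v\rangle,\langle\operatorname{grad}f,w\rangle)$ is a submersion. Indeed, transporting $\sigma$ in a direction $p$ of its own plane changes the value at the rate $(\langle Gp,v\rangle,\langle Gp,w\rangle)$, which is nonzero for $p\ne0$. Hence $\mathcal S_0=\{\delta=0\}$ is a hypersurface, and $\langle\operatorname{grad}f,w\rangle\ne0$ on a dense open subset of it.

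Each $\sigma\in\mathcal S$ is uniquely $F_t\bar\sigma$ with $\bar\sigma=(\bar v,\bar w)\in\mathcal S_0$ and $t=-\tau(v)$. We use $(\bar\sigma,t)$ as smooth coordinates on $\mathcal S$. Then $\Psi$ is the composition of

$$(\bar\sigma,t)\mapsto(\bar\sigma,\;\pi/2+\theta(\bar\sigma,t))\qquad\text{and}\qquad(\bar\sigma,a)\mapsto\operatorname{Rot}_a\bar\sigma .$$

The first map is a local diffeomorphism where $\partial_t\theta\ne0$. The second is one where the rotation is transverse to $\mathcal S_0$ at $\bar\sigma$, that is, where $\langle\operatorname{grad}f,\bar w\rangle\ne0$.

To prove (i), shrink $\mathcal V$ so that it lies over $\mathcal O$ and so that $t\ne0$ and $\langle\operatorname{grad}f,\bar w\rangle\ne0$ on it. It suffices to show that $\partial_t\theta$ does not vanish throughout $\mathcal V$. By (3.1), the orthogonal projection of $h_{\bar v}(t)-h_{\bar v}(0)$ onto the plane of $\bar\sigma$ is a multiple of $\bar v\cos\theta+\bar w\sin\theta$. If $\partial_t\theta=0$ on $\mathcal V$, this projected curve locally stays on a line, so its first two derivatives are linearly dependent. Their determinant is $\kappa(v,w)$, where $(v,w)=F_t\bar\sigma$. Thus $\kappa=0$ on $\mathcal V$.

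Now $\kappa$ is homogeneous in each argument and is unchanged when a multiple of $v$ is added to $w$. At any point of $\pi(\mathcal V)$ it therefore vanishes on an open set of pairs of vectors. Being a polynomial, it vanishes identically there. This contradicts $\pi(\mathcal V)\subset\mathcal O$.

For (ii), put $\mathcal V_0=\mathcal V\setminus\mathcal S_0$ and $\mathcal V_{k+1}=(\operatorname{int}\Psi(\mathcal V_k))\setminus\mathcal S_0$. If $k<N$ and $\mathcal V_k\neq\emptyset$, then $\pi(\mathcal V_k)$ is an open set contained in $\overline{\mathcal O}$, so it meets $\mathcal O$. By (i), $\mathcal V_{k+1}\ne\emptyset$. Any point of $\mathcal V_N$ has successive preimages in $\mathcal V_{N-1},\dots,\mathcal V_0$. ∎

Lemma 3.4 treats the region where $\kappa=0$. Unit vectors $(u,v)$ at a point form a *conjugate pair* if $\langle\operatorname{grad}f,u\rangle=0$ and $\langle Gu,v\rangle=0$. Such vectors are linearly independent because $\langle Gu,u\rangle>0$.

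LEMMA 3.4. *Suppose the segment of $\gamma_v$ between times $0$ and $\tau=\tau(v)$ avoids $\mathcal O$.*

(i) *$Y(v)$ is a positive multiple of $Gv$, and $P_\tau Y(v)$ is a positive multiple of $GP_\tau v$.*

(ii) *Let $(u,v)$ be a conjugate pair spanning the plane of $\sigma=(v,w)$. Write $\Psi\sigma=(v_+,w_+)$ and $u_+=P_\tau v$. Then $(u_+,v_+)$ is a conjugate pair spanning the plane of $\Psi\sigma$. If $\delta(\sigma)\ne0$ and $\omega(v,u)\ne0$, then $\delta(\Psi\sigma)\ne0$.*

*Proof.* Along the segment, $h_v''$ is a multiple of the nonzero vector $h_v'$. So $h_v'$ has constant direction, which gives (i). The vector $u_+$ is orthogonal to the gradient by the definition of $\tau$, and $v_+$ is orthogonal to $Gu_+$ by (i). Finally, (3.1) gives

$$\langle\operatorname{grad}f(\gamma_v(\tau)),P_\tau u\rangle=\tau\langle Y(v),u\rangle ,$$

which is a positive multiple of $\tau\langle Gv,u\rangle=\tau\,\omega(v,u)$. Under the last hypotheses of (ii) this is nonzero. The new gradient is then not orthogonal to the plane of $\Psi\sigma$. As it is orthogonal to $u_+$, it is not orthogonal to $v_+$. ∎

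Lemma 3.5 turns termination on a set of positive measure into a uniform bound. The iteration is singular at $x^*$, so analytic continuation is carried out along curves. Let $\mathcal D$ be the connected manifold of initial data $(x_0,\mathcal H_0)$.

LEMMA 3.5. *Suppose the data are analytic and the terminating runs start from a subset of $\mathcal D$ of positive measure. Then there is an $N$ such that every run terminates within $N$ steps.*

*Proof.* Let $Z_N\subset\mathcal D$ be the set of data that terminate within $N$ steps. By induction, $Z_N$ is closed and $x_{N+1}$ is analytic on its complement. The set $Z_0$ is null. Take the least $N$ for which $Z_N$ has positive measure. On $\mathcal D\setminus Z_{N-1}$ the analytic function $\|\operatorname{grad}f(x_N)\|^2$ vanishes on a set of positive measure, hence on a component. Thus $Z_N$ has nonempty interior.

We claim that an analytic curve in $\mathcal D$, defined on an open interval, lies in $Z_N$ if it meets $\operatorname{int}Z_N$. Suppose it does not lie in $Z_N$. We construct analytic curves $(x_k(t),\mathcal H_k(t))$ in $\mathcal D$, for $k\le N$, that agree with the actual iterates for all but countably many $t$.

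Given the $k$th curve, $\operatorname{grad}f(x_k(t))$ is not identically zero, since otherwise the original curve would lie in the closed set $Z_k\subset Z_N$. Hence $\mathcal H_k(t)\operatorname{grad}f(x_k(t))$ has isolated zeros. Factoring out each zero and choosing signs consistently along the interval, we write it as a scalar multiple of an analytic unit vector $v(t)$. Formula (3.2), which preserves positive definiteness, then defines the next curve.

It follows that the run has $g_N\ne0$ for all but countably many $t$. This is impossible for a curve that meets $\operatorname{int}Z_N$, and the claim is proved. Applied to line segments in analytic charts, it shows that every coordinate ball meeting $\operatorname{int}Z_N$ lies in $Z_N$. Thus $\operatorname{int}Z_N$ is closed, and so it equals $\mathcal D$. ∎

On a surface no tangent plane is orthogonal to a nonzero gradient, and a separate argument is needed.

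LEMMA 3.6. *Let $n=2$, and suppose every run terminates within $N$ steps. If $N=2$ or the data are analytic, then the Hessian is recurrent on $\mathcal M$.*

*Proof.* We first show that $\mathcal O=\emptyset$. Suppose not. For analytic data $\mathcal O$ is then dense, and Lemmas 3.3(ii) and 3.2 give runs of any length. If $N=2$, Lemma 3.3(i) gives a nonempty open set of pairs $\Psi\sigma$ with $\delta(\sigma)\ne0$ and $\delta(\Psi\sigma)\ne0$. The pairs whose geodesic passes through $x^*$ form the smooth image of a surface in the three-dimensional manifold $\mathcal S$, hence a null set. We can therefore arrange that $\pi(\Psi^2\sigma)\ne x^*$, and Lemma 3.2 gives a run with $x_2\ne x^*$. Both cases are contradictory.

Each $x\ne x^*$ carries a conjugate pair $(u,v)$, unique up to signs, and $\langle\operatorname{grad}f,v\rangle\ne0$. Requiring this number to be negative defines a smooth unit field $v$ on $\mathcal M\setminus\{x^*\}$. Put

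$$\Gamma(x)=\gamma_{v(x)}(\tau(v(x))).$$

For $k\ge1$ the search direction is orthogonal to $y_{k-1}$, so Lemma 3.4(i) gives $x_{k+1}=\Gamma(x_k)$. Every $x\ne x^*$ is the iterate $x_1$ of a run that starts along the geodesic tangent to $u$. By Lemma 3.4(ii), $\Gamma(x)\ne x^*$ wherever $\omega\ne0$. If $N=2$, it follows that $\omega=0$, and Lemma 3.1 applies.

Now let the data be analytic and suppose $\omega\not\equiv0$. Then $\Gamma$ is analytic on the connected set $\mathcal M\setminus\{x^*\}$, and $\Gamma\ne x^*$ on a dense open subset. If $\mathrm D\Gamma$ were invertible somewhere, it would be invertible on a dense set. Then $\Gamma$ would map every nonempty open set to a set with interior, and runs of any length would exist. So $\mathrm D\Gamma$ is singular everywhere.

Near a point $x$ with $\Gamma(x)\ne x^*$, the final velocity of the step is $e(\Gamma(x))$, where $e$ is a local unit field orthogonal to $\operatorname{grad}f$. With $t(x)=\tau(v(x))$, this gives

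$$v(x)=\gamma'_{e(\Gamma(x))}(-t(x)).$$

Differentiating along a nonzero $p\in\ker\mathrm D\Gamma(x)$ yields $p=-\mathrm Dt(x)[p]\,v(x)$ for the base point and $\nabla_pv=0$ for the vector. Hence $\nabla_vv=0$ on a dense set, and so on all of $\mathcal M\setminus\{x^*\}$. The geodesic $\gamma_{v(x)}$ is therefore an integral curve of $v$ until it reaches $x^*$, and $f$ has negative derivative along it until then. This forces $\Gamma\equiv x^*$, a contradiction. Thus $\omega=0$, and Lemma 3.1 applies. ∎

### 3.3. Main results.

The first theorem locates the stagnation points.

THEOREM 3.1. *Suppose Assumptions 3.1 and 3.2 hold and $n\ge3$. A point $\bar x\ne x^*$ is a stagnation point if and only if the Hessian is recurrent on no neighborhood of $\bar x$.*

*Proof.* Suppose $G=\mu A$ on a neighborhood $\mathcal U$ of $\bar x$. For steps starting near $\bar x$, Assumption 3.2 gives $f(x_k)-f(x_{k+1})\ge a_0\|s_k\|^2$ with a constant $a_0>0$. If $x_0,\dots,x_{n+1}$ were close enough to $\bar x$, all $n+1$ segments would thus lie in $\mathcal U$. On such a segment $h_v'(t)=\mu(\gamma_v(t))Av$, so $y_k$ is a multiple of $As_k$. This contradicts Lemma 2.2.

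Conversely, suppose the Hessian is recurrent on no neighborhood of $\bar x$. Write $E=(\operatorname{grad}f)^\perp$, which has dimension $n-1\ge2$ away from $x^*$. By Lemma 3.1, every neighborhood of $\bar x$ contains a point $x\ne x^*$ of one of three kinds:

1. $x\in\mathcal O$.
2. $\kappa=0$ near $x$, and $\omega$ does not vanish on $E\times E$ at $x$.
3. $\kappa=0$ and $\omega|_{E\times E}=0$ near $x$, and $\omega\ne0$ at $x$.

The stagnation points form a closed subset of $\mathcal M\setminus\{x^*\}$, so it suffices to show that each such $x$ is one. Fix $N$ and a small neighborhood $\mathcal U$ of $x$.

In case 1 we may assume $\mathcal U\subset\mathcal O$. Take a pair $\bar\sigma$ at $x$ whose plane lies in $E$. Its orbit stays over $x$, so it has a neighborhood $\mathcal V$ with $\pi(\Psi^k\mathcal V)\subset\mathcal U$ for $k\le N$. Lemmas 3.3(ii) and 3.2 give the required run.

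In cases 2 and 3 we first choose a conjugate pair $(\bar u,\bar v)$ at $x$ with both vectors in $E$. In case 2, take it in a plane on which $\omega\ne0$. In case 3, $\langle G\cdot,\cdot\rangle$ is an inner product on $E$, and the linear form $b=\omega(\operatorname{grad}f,\cdot)$ is nonzero on $E$. Choose $e_1,e_2\in E$ orthonormal for this inner product with $b(e_1)\ne0=b(e_2)$, and let $\bar u,\bar v$ be unit vectors along $e_1\pm e_2$.

Starting from $(\bar u,\bar v)$, Lemma 3.4(ii) generates conjugate pairs $(\bar u_k,\bar v_k)$, all at $x$ and in the same plane. In case 2, $\omega(\bar v_k,\bar u_k)\ne0$ for all $k$. In case 3, $\bar u_k\in\{\pm\bar u,\pm\bar v\}$, so $b(\bar u_k)\ne0$ for all $k$.

The vectors $G\bar u$ and $\operatorname{grad}f(x)$ are linearly independent. Hence there are unit vectors $v_0\perp G\bar u$ arbitrarily close to $\bar v$ with $\langle\operatorname{grad}f(x),v_0\rangle\ne0$. Let $\sigma_k$ and $(u_k,v_k)$ be generated in the same way from $(\bar u,v_0)$. If $v_0$ is close enough to $\bar v$, continuity shows that the first $N$ segments lie in $\mathcal U$ and that $(u_k,v_k)$ is close to $(\bar u_k,\bar v_k)$ for $k\le N$. In case 2 this gives $\omega(v_k,u_k)\ne0$. In case 3, since $u_k\in E$,

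$$\omega(v_k,u_k)=\delta(\sigma_k)\,\frac{\omega(\operatorname{grad}f,u_k)}{\|\operatorname{grad}f\|^2},$$

which is nonzero whenever $\delta(\sigma_k)$ is. In both cases Lemma 3.4(ii) yields $\delta(\sigma_k)\ne0$ for $k\le N$ by induction. Lemma 3.2 gives the required run. ∎

The characterization of termination follows. In statement (c), $x_N$ means $x^*$ if the run has terminated earlier.

THEOREM 3.2. *Suppose Assumptions 3.1 and 3.2 hold. For the RBroyden family with exact line search, consider the following statements.*

(a) *The Hessian is recurrent on $\mathcal M$.*

(b) *Every run terminates within $n$ steps.*

(c) *There are $N$ and $\lambda<1$ such that every run satisfies $f(x_N)-f(x^*)\le\lambda\,(f(x_0)-f(x^*))$.*

(d) *The initial data of the terminating runs form a set of positive measure.*

*Then* (a) *and* (b) *are equivalent. If $n\ge3$, they are equivalent to* (c). *If the data are analytic, they are equivalent to* (d).

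*Proof.* Under (a), each $y_k$ is a multiple of $As_k$, so Lemma 2.2 gives (b). Clearly (b) implies (c) and (d).

Let $n\ge3$ and assume (c). Then there are no stagnation points. By Theorem 3.1 and Lemma 3.1, $\omega$ and $\kappa$ vanish off $x^*$, hence everywhere, and (a) follows. In particular (b) implies (a) for $n\ge3$. For $n=2$ this implication is Lemma 3.6.

Finally, assume (d) with analytic data. By Lemma 3.5, all runs terminate within some $N$ steps. For $n\ge3$ this gives (c), and for $n=2$ Lemma 3.6 applies. ∎

Neither proviso in Theorem 3.2 can be dropped. For $n=2$ and $k\ge1$ we have $g_k\perp s_{k-1}$ and $\eta_k\perp y_{k-1}$. The angle between $\eta_k$ and $-g_k$ therefore equals the angle between $s_{k-1}$ and $y_{k-1}$, which is bounded away from $\pi/2$ on a compact sublevel set. This gives a linear rate there that is independent of $\mathcal B_0$. Now take a smooth strongly convex function on $\mathbb R^2$ that is quadratic near its minimizer, and let $\mathcal M$ be a bounded open sublevel set on which it is not quadratic. All runs enter the quadratic region, and then terminate, within a bounded number of steps. Thus (c) and (d) hold while (a) fails.

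## 4. Functions with recurrent Hessian.

If $G=\mu A$ on $\mathcal M$, we scale $A$ so that $\mu(x^*)=1$. The field $X=A^{-1}\operatorname{grad}f$ then vanishes only at $x^*$ and satisfies

$$\nabla_vX=\mu v\quad\text{for all }v. \tag{4.1}$$

### 4.1. The Levi-Civita connection.

The rotational symmetry forced by (4.1) is classical; see Brinkmann [1] and Tashiro [18]. We include the argument because $\mathcal M$ need not be complete.

THEOREM 4.1. *Suppose Assumptions 3.1 and 3.2 hold and $\nabla$ is the Levi-Civita connection. Every run terminates within $n$ steps if and only if one of the following holds.*

(i) *$\mathcal M$ is isometric to an open subset of $\mathbb R^n$, and $f$ is quadratic.*

(ii) *$\operatorname{Exp}_{x^*}$ maps a ball about the origin, possibly of infinite radius, diffeomorphically onto $\mathcal M$. In polar coordinates the metric is $dr^2+\psi(r)^2d\zeta^2$, where $d\zeta^2$ is the metric of the unit sphere, and*

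$$f=f(x^*)+c\int_0^r\psi(t)\,dt\quad\text{for some }c>0.$$

*Proof.* In case (i) $G$ is parallel, and in case (ii) $G=c\,\psi'(r)\,\mathrm{id}$. By Theorem 3.2 it remains to show that recurrence implies (i) or (ii).

For a unit vector $\zeta$ at $x^*$, (4.1) gives $X(\gamma_\zeta(r))=\psi(r,\zeta)\gamma_\zeta'(r)$ with $\psi(r,\zeta)=\int_0^r\mu(\gamma_\zeta(t))\,dt$. The geodesics leaving $x^*$ are thus integral curves of $X/\|X\|$ along which $f$ increases, so they do not meet again. Conversely, every integral curve of $X/\|X\|$ is a geodesic by (4.1). Followed backward, it stays in a compact sublevel set while $\|X\|$ decreases at the rate $\mu$, so it reaches $x^*$ in finite time. Hence $\operatorname{Exp}_{x^*}$ is a bijection from its domain onto $\mathcal M$.

Let $J$ be the Jacobi field obtained by varying $\zeta$ in a direction $p\perp\zeta$. It is orthogonal to $\gamma_\zeta'$, so

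$$\frac{\mathrm DJ}{dr}=\nabla_J\frac{X}{\|X\|}=\frac{\partial_r\psi}{\psi}J,\qquad \mathrm D\|X\|^2[J]=2\mu\langle J,X\rangle=0 .$$

The first identity gives $J=\psi P_rp$. Thus $\operatorname{Exp}_{x^*}$ is a diffeomorphism and the metric is $dr^2+\psi^2d\zeta^2$. The second shows that $\psi$ is locally independent of $\zeta$.

Suppose $A=c\,\mathrm{id}$. On the largest open ball about the origin in the domain of $\operatorname{Exp}_{x^*}$, the function $\psi$ depends only on $r$, and $f$ has the form in (ii). If one geodesic extended to the boundary of this ball, the image of the ball would lie in a compact sublevel set, and all geodesics would extend further. So the ball is the whole domain, and (ii) holds.

Suppose instead that $A$ has at least two eigenvalues. The curvature operators $\operatorname{Rm}(p,q)$ commute with the parallel field $A$. For eigenvectors $u,v$ with different eigenvalues it follows that

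$$\langle\operatorname{Rm}(u,v)p,q\rangle=\langle\operatorname{Rm}(p,q)u,v\rangle=0\quad\text{for all }p,q.$$

On the other hand, (4.1) gives

$$\operatorname{Rm}(u,v)X=\mathrm D\mu[u]\,v-\mathrm D\mu[v]\,u. \tag{4.2}$$

Hence $\mathrm D\mu$ vanishes on every eigenvector, so $\mu=1$ and $\psi=r$. The metric is Euclidean in normal coordinates and $G$ is constant, which is (i). ∎

Case (ii) includes $-\cos r$ on a hemisphere and $\cosh r$ on hyperbolic space. In both cases of the theorem all sectional curvatures at $x^*$ are equal. With the Levi-Civita pair, therefore, no smooth function has property (b) near a nondegenerate minimizer on a homogeneous manifold of nonconstant curvature.

In $\mathbb R^n$, (4.2) shows that the Hessian is recurrent on a connected open set exactly when $f$ is quadratic there. Theorems 3.1 and 3.2 then take the following form.

COROLLARY 4.1. *Let $f$ be smooth and strongly convex on $\mathbb R^n$, and apply the Broyden class with exact line search. If $n\ge3$, the stagnation points are exactly the points other than $x^*$ that have no neighborhood on which $f$ is quadratic. If $n\ge2$ and $f$ is analytic and not quadratic, then for almost every $(x_0,\mathcal B_0)$ the run never terminates.*

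### 4.2. Connections with torsion.

A field of orthonormal bases $B$ determines the metric connection for which $B$ is parallel. Its transport is the parallelization $B_yB_x^\flat$ of [9, section 7.2], and its exponential map is the retraction of [9, eq. (4.5)]. Such pairs allow termination on curved manifolds even when $G(x^*)$ is not a multiple of the identity.

THEOREM 4.2. *Suppose Assumptions 3.1 and 3.2 hold and every run terminates within $n$ steps.*

(i) *The torsion of $\nabla$ vanishes at $x^*$.*

(ii) *Suppose also that $\nabla$ comes from a parallelization, or that $G(x^*)$ has $n$ distinct eigenvalues. Then there are coordinates $u$ centered at $x^*$, a positive definite quadratic form $q(u)=\frac12u^TAu$, and a function $\Phi$ with $\Phi'>0$ such that, near $x^*$,*

$$f=\Phi(q),\qquad\langle\cdot,\cdot\rangle=\Phi'(q)^2\sum_idu_i^2,\qquad\text{and the fields }\ \frac{1}{\Phi'(q)}\frac{\partial}{\partial u_i}\ \text{ are parallel.}$$

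*Conversely, for any such $q$ and any smooth $\Phi$ with $\Phi'>0$, these formulas define a parallelization and a function with recurrent Hessian.*

*Proof.* By Theorem 3.2 the Hessian is recurrent. The identity $\omega(v,w)=-\langle\operatorname{grad}f,\operatorname{Tor}(v,w)\rangle$ shows that the torsion is orthogonal to the gradient everywhere. Differentiating at $x^*$ gives $\langle Gp,\operatorname{Tor}(v,w)\rangle=0$ for all $p$, which proves (i).

Under either hypothesis of (ii) there is a parallel orthonormal frame $e_1,\dots,e_n$ near $x^*$; in the second case take unit eigenvectors of $A$. In this frame $A$ is a constant matrix. Put $u_i=\langle X,e_i\rangle$. By (4.1), $du_i=\mu e_i^\flat$. Hence $u$ is a chart, $e_i=\mu\,\partial/\partial u_i$, and $df=dq/\mu$. The level sets of $q$ are connected, so $f=\Phi(q)$ with $\Phi'(q)=1/\mu$.

For the converse, the components of $\operatorname{grad}f$ in the given frame are $Au$. Therefore $G=A/\Phi'(q)$. ∎

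At $x^*$, the plane spanned by orthogonal eigenvectors of $A$ with eigenvalues $a_i,a_j$ has sectional curvature $-(a_i+a_j)\Phi''(0)/\Phi'(0)^3$. These metrics are thus curved whenever $\Phi''(0)\ne0$.

Part (i) decides the case of the Stiefel retraction [9, eq. (7.3)], paired with the transport that keeps the coordinates $(\Omega,K)$ of a tangent vector fixed. This pair comes from the canonical connection of the reductive space $\mathrm{St}(p,m)=O(m)/O(m-p)$. That connection preserves the metric, and its torsion is minus the projected Lie bracket [11, Chapter X, section 2]. For tangent vectors $(0,K_1)$ and $(0,K_2)$, the bracket has $\Omega$-component $K_2^TK_1-K_1^TK_2$, so the torsion is nonzero at every point when $2\le p<m$. For these sizes, no smooth cost function satisfies (b) or (c) near a nondegenerate minimizer.

## 5. Conclusion.

For retraction and transport pairs that come from a metric connection, and under Assumption 3.2, the functions with recurrent Hessian are exactly those on which the RBroyden family with exact line search always terminates within $n$ steps. Some curved manifolds carry such functions. In dimension at least three they are also the only functions for which a fixed number of iterations guarantees a fixed relative decrease from all initial data.

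Three questions remain open. The stagnating runs use increasingly ill-conditioned $\mathcal B_0$, and we have not estimated how their length grows with the condition number. The necessity results vary $\mathcal B_0$, so they do not classify termination under the single choice $\mathcal B_0=\mathrm{id}$. Finally, Example 2.1 shows that locked pairs with $\beta\ne1$ have terminating functions of their own, for which Lemma 2.2 gives only a sufficient condition.
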